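# The Price of Contraction in Quantile-Based Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of quantile temporal-difference learning (QTD) rests on an operator that contracts in the supremum norm. With $m$ quantiles and horizon $H=1/(1-\gamma)$, its fixed points have Wasserstein-1 error at most $H/(2m)$, as a fraction of the range of returns. We determine how far this guarantee can be improved while keeping the contraction argument. Averaging the quantile function over bins lowers the error to $\sqrt H/(2m)$. Our main result is a lower bound for every choice of $m$ statistics, linear or not, and every rule for rebuilding a distribution from them, provided that their Lipschitz constants certify contraction. The two bounds match up to a constant when $m\ge H$, and in the exponent of $H$ for all $m$. Every such algorithm therefore needs nearly $\sqrt H$ parameters per state to guarantee even a small constant error.

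**Keywords:** distributional reinforcement learning, quantile dynamic programming, contraction mappings, approximation error, lower bounds.

## 1. Introduction

A distributional reinforcement learning algorithm keeps a finite summary of the return distribution at each state, and compresses each Bellman back-up into a new summary. QTD (Dabney et al., 2018) uses $m$ quantiles for this purpose. Rowland et al. (2024) proved that it converges to the fixed points of quantile dynamic programming (QDP). Their proof depends on the quantile projection being a non-expansion in the Wasserstein-$\infty$ metric. This makes QDP a supremum-norm contraction, which in turn provides a Lyapunov function for QTD.

They also showed that the fixed points have Wasserstein-1 error at most $H/(2m)$, relative to the range of returns. A single projection costs only $1/(2m)$, so the factor $H$ comes from repeated compression. Bringas Miranda et al. (2026) showed that QDP does incur this factor, and that propagating $m$ moments gives error $O(1/m)$ with no horizon factor. Moment methods, however, lie outside the argument used for QTD. This leaves open whether the horizon factor is a defect of midpoint quantiles, or a consequence of the property used to prove their convergence.

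We show that half of its exponent can be removed, and that the other half is forced by contraction. For $m\ge H$, the worst-case errors are as follows.

| Method | Order of error | Source |
|---|---|---|
| QDP and QTD | $H/m$ | Rowland et al. (2024); Bringas Miranda et al. (2026) |
| Best contractive scheme | $\sqrt H/m$ | Theorem 3, upper and lower bounds |
| Moments | at most $1/m$ | Bringas Miranda et al. (2026) |

After the background in Section 2, we define contractive schemes and state the main theorem in Section 3. Section 4 proves the upper bound, and shows that the improved fixed point can be learnt from samples. Section 5 develops the lower bounds, with the more technical case deferred to the appendix.

## 2. Background

### 2.1 Return Distributions and Metrics

We evaluate a fixed policy $\pi$ in a finite Markov decision process (MDP) with state space $\mathcal X$, bounded rewards and discount factor $\gamma\in(0,1)$. After an affine change of units, rewards lie in $[0,1-\gamma]$ and returns lie in $[0,1]$. Errors in the original units are recovered on multiplying by $V_{\max}-V_{\min}=H(R_{\max}-R_{\min})$.

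Let $\mathscr P$ be the set of distributions on $[0,1]$. For $\eta\in\mathscr P^{\mathcal X}$, let $(\mathcal T^\pi\eta)(x)$ be the law of $R+\gamma Z$, where $(R,X')$ is a transition from $x$ and, given this transition, $Z\sim\eta(X')$. The true return distributions $\eta^\pi$ form the fixed point of $\mathcal T^\pi$.

Write $F_\nu$ for the CDF of $\nu$ and $F_\nu^{-1}$ for its quantile function. We use the metrics
$$w_\infty(\nu,\nu')=\|F_\nu^{-1}-F_{\nu'}^{-1}\|_\infty,\qquad w_1(\nu,\nu')=\|F_\nu^{-1}-F_{\nu'}^{-1}\|_1,\qquad \ell_2(\nu,\nu')=\|F_\nu-F_{\nu'}\|_2 .$$
A bar denotes the maximum over states. Since $w_1$ is also the $L^1$ distance between CDFs, we have $w_1\le\ell_2$ on $\mathscr P$.

We need two standard facts (Rowland et al., 2018; Bellemare et al., 2023, Chapter 4). First, $\mathcal T^\pi$ contracts each of $\bar w_\infty$, $\bar w_1$ and $\bar\ell_2^{\,2}$ by the factor $\gamma$. Second, mixtures with common weights satisfy
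$$w_\infty\Big(\sum_c p_c\nu_c,\ \sum_c p_c\nu'_c\Big)\le\max_c w_\infty(\nu_c,\nu_c'). \tag{1}$$

### 2.2 Quantile Dynamic Programming

QDP alternates $\mathcal T^\pi$ with a projection that places mass $1/m$ on a $\frac{2i-1}{2m}$-quantile, for each $i=1,\dots,m$. Rowland et al. (2024, Propositions 6, 7 and 19) show that this projection is non-expansive in $w_\infty$, that the projected operator is a $\gamma$-contraction, and that its fixed point $\hat\eta$ satisfies
$$\bar w_1(\hat\eta,\eta^\pi)\le \frac{H}{2m}. \tag{2}$$
The constant prediction $\delta_{1/2}$ has error at most $1/2$, so (2) is informative exactly when $m>H$.

## 3. Contractive Schemes

### 3.1 Definition and Examples

We use the language of statistics and imputation due to Rowland et al. (2019).

**Definition 1.** A *contractive scheme with $m$ statistics* consists of a closed set $\Theta\subseteq\mathbb R^m$ and maps $S:\mathscr P\to\Theta$ and $\iota:\Theta\to\mathscr P$ such that
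$$\|S\nu-S\nu'\|_\infty\le L_S\,w_\infty(\nu,\nu'),\qquad w_\infty(\iota\theta,\iota\theta')\le L_\iota\|\theta-\theta'\|_\infty,\qquad \gamma L_SL_\iota<1 .$$

The same two maps are applied at every state. The update $\theta\mapsto S\mathcal T^\pi\iota\theta$ is then a supremum-norm contraction on $\Theta^{\mathcal X}$. We write $\hat\theta$ for its fixed point and $\hat\eta=\iota\hat\theta$ for the resulting prediction. The *error* of the scheme is $\bar w_1(\hat\eta,\eta^\pi)$. By rescaling $\Theta$, we assume from now on that $L_S=1$, so that $L_\iota<1/\gamma$.

**Example 2.** Let $\Pi$ be any $w_\infty$ non-expansion that outputs $m$ equally weighted atoms and fixes Dirac deltas. It maps $\mathscr P$ into itself, because $w_\infty(\Pi\nu,\delta_{1/2})\le w_\infty(\nu,\delta_{1/2})\le1/2$. Taking $S\nu$ to be the sorted atoms of $\Pi\nu$ gives a contractive scheme. This covers QDP with any state-independent interpolation between least and greatest quantiles.

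More generally, the statistics may be any mixture of quantiles, expectiles, conditional values-at-risk and entropic risk measures, all of which are 1-Lipschitz in $w_\infty$. The imputation may place atoms at these values with any fixed weights, or interpolate their sorted values linearly to form a quantile function.

The definition does not require monotonicity, translation equivariance, or consistency of $\iota$ with $S$. Both maps may be designed with knowledge of $m$, $\gamma$ and the reward range.

### 3.2 The Main Result

Let $\mathcal E(m,\gamma)$ be the infimum, over contractive schemes with $m$ statistics, of the supremum of the error over finite MDPs.

**Theorem 3.** *Let $m\ge1$, $\gamma\in(0,1)$ and $H=1/(1-\gamma)$.*

*(a) We have $\mathcal E(m,\gamma)\le \sqrt H/(2m)$.*

*(b) If $m\ge H$, then $\mathcal E(m,\gamma)\ge10^{-7}\sqrt H/m$.*

*(c) For each $\delta\in(0,1/2)$ there is $c_\delta>0$, independent of $m$ and $\gamma$, such that*
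$$\mathcal E(m,\gamma)\ge c_\delta\min\{1,\ H^{1/2-\delta}/m\}.$$

Parts (a) and (b) give the optimal rate throughout the range in which (2) is informative. Part (c) rules out horizon-free guarantees: an error below $c_\delta$ requires more than $H^{1/2-\delta}$ statistics. We have not optimised the constants.

## 4. An Optimal Contractive Scheme

### 4.1 Fixed-Point Analysis

Take $\Theta=[0,1]^m$ and
$$(S\nu)_i=m\int_{(i-1)/m}^{i/m}F_\nu^{-1}(\tau)\,\mathrm d\tau,\qquad \iota\theta=\frac1m\sum_{i=1}^m\delta_{\theta_i}. \tag{3}$$
Both maps are 1-Lipschitz. Their composition $\Pi=\iota S$ is the Wasserstein-2 projection studied by Achab (2020) and Achab and Neu (2021). The next lemma shows that its errors accumulate in squared Cramér distance.

**Lemma 4.** *For all $\nu,\mu\in\mathscr P$,*
$$\ell_2^2(\Pi\nu,\mu)\le\ell_2^2(\nu,\mu)+\frac1{4m^2}.$$

**Proof.** Write $F=F_\nu$, $G=F_{\Pi\nu}$ and $\theta=S\nu$. Then
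$$\ell_2^2(\Pi\nu,\mu)-\ell_2^2(\nu,\mu)=\int_0^1(G^2-F^2)-2\int_0^1(G-F)F_\mu .$$
Let $q_0=0$, $q_m=1$, and $q_i=F^{-1}(i/m)$ for $0<i<m$. On the cell $C_i=[q_{i-1},q_i)$ we have
$$F=\frac{i-1+u}{m},\qquad G=\frac{i-1+\hat u}{m}.$$
Here $\hat u(z)=\mathbf 1\{z\ge\theta_i\}$, and $u$ is the CDF of $F^{-1}(U)$ for $U$ uniform on $(\frac{i-1}m,\frac im)$. This random variable lies in $[q_{i-1},q_i]$ and has mean $\theta_i$. Hence $\int_{C_i}u=q_i-\theta_i=\int_{C_i}\hat u$.

On $C_i$, the function $G-F$ therefore has integral zero. It is non-positive to the left of $\theta_i$ and non-negative to the right. As $F_\mu$ is non-decreasing,
$$\int_{C_i}(G-F)F_\mu=\int_{C_i}(G-F)\big(F_\mu-F_\mu(\theta_i)\big)\ge0 .$$
Using $\hat u^2=\hat u$, we also have
$$\int_{C_i}(G^2-F^2)=\frac1{m^2}\int_{C_i}(u-u^2)\le\frac{q_i-q_{i-1}}{4m^2}.$$
Summing over $i$ proves the claim. ∎

**Proof of Theorem 3(a).** Apply Lemma 4 at each state, with $\nu=(\mathcal T^\pi\hat\eta)(x)$ and $\mu=\eta^\pi(x)$. This gives
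$$\bar\ell_2^{\,2}(\hat\eta,\eta^\pi)\le\gamma\,\bar\ell_2^{\,2}(\hat\eta,\eta^\pi)+\frac1{4m^2}.$$
Rearranging and using $w_1\le\ell_2$ completes the proof. ∎

### 4.2 Learning the Fixed Point from Samples

The fixed point of (3) can be learnt with QTD-type updates and $O(m)$ memory per state. In epoch $n=1,2,\dots$, hold $\theta_n\in\Theta^{\mathcal X}$ fixed and draw $n$ fresh independent transitions from each state $x$. For each $i=1,\dots,m$, maintain an auxiliary value $q\in[0,1]$.

Given a transition $(R,X')$, put $Z_j=R+\gamma\theta_n(X',j)$. Record the value
$$\phi(q)=\frac im\,q-\frac1m\sum_{j=1}^m(q-Z_j)_+,$$
and then update
$$q\leftarrow\operatorname{clip}_{[0,1]}\Big(q+\frac1{\sqrt n}\Big(\frac im-\frac1m\sum_{j=1}^m\mathbf 1\{Z_j<q\}\Big)\Big).$$
Let $A_i$ be the average of the $n$ recorded values, and let $A_0=0$. End the epoch by setting $\theta_{n+1}(x,i)=\operatorname{clip}_{[0,1]}(m(A_i-A_{i-1}))$.

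**Proposition 5.** *Almost surely, $\theta_n$ converges to the fixed point of scheme (3).*

The proof is in Appendix A.1.

## 5. Lower Bounds for All Contractive Schemes

We compare the statistics stored at pairs of states. An accurate scheme must keep certain pairs far apart, and contraction makes this separation persist along some sequence of transitions. Each separation is attained by one of only $2m$ signed coordinates. When a coordinate is used for two different pairs, exchanging partners increases a bounded score. This limits how often a coordinate can be reused.

### 5.1 A Family of Test Environments

The MDPs in this family have one action and three absorbing states $x_0,x_{1/2},x_1$, where $x_v$ pays $(1-\gamma)v$. Every other state pays $(1-\gamma)/2$. Absorption in $x_v$ at time $N$ thus gives the return $\frac12+\gamma^N(v-\frac12)$.

Each non-absorbing state is of one of two kinds:

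- An *upper* state is almost surely absorbed in $x_{1/2}$ or $x_1$.
- A *lower* state is almost surely absorbed in $x_0$ or $x_{1/2}$.

The *front* $f(x)$ of a state is the probability of the smaller of its two outcomes. A *leaf* is a state that is absorbed in one step, so it is specified by its kind and its front.

Fix $g>0$, and call a state *fast* if $\mathbb P(N>H/128)\le g$ when starting from it. Both lower bounds will follow by contradicting the assumption that a contractive scheme satisfies
$$\bar w_1(\hat\eta,\eta^\pi)\le g/128. \tag{4}$$
A *pair* $(a,b)$ always consists of an upper state $a$ and a lower state $b$. Define
$$d(a,b)=\|\hat\theta(a)-\hat\theta(b)\|_\infty .$$

**Lemma 6.** *Suppose that $H\ge128$ and that (4) holds. Then every pair $(a,b)$ has the following properties.*

*(i) $d(a,b)\le1$.*

*(ii) If $f(b)\le f(a)-g$, then $d(a,b)\le33/64$.*

*(iii) If $a$ and $b$ are fast and $f(b)\ge f(a)+3g$, then $d(a,b)\ge62/64$.*

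*(iv) If the transitions from $a$ and $b$ can be coupled so that they lead to one of the pairs $(a_c,b_c)$, then $d(a,b)\le\max_c d(a_c,b_c)$.*

**Proof.** Let $\nu=\mathcal T^\pi\hat\eta$. Since $\hat\theta=S\nu$ and $\hat\eta=\iota\hat\theta$, we have
$$\gamma\,w_\infty(\hat\eta(a),\hat\eta(b))\le d(a,b)\le w_\infty(\nu(a),\nu(b)). \tag{5}$$
This gives (i). The states $a$ and $b$ pay the same reward, so (1) bounds the right-hand side of (5) by $\gamma\max_c w_\infty(\hat\eta(a_c),\hat\eta(b_c))$. The left inequality in (5) then gives (iv).

Both $\hat\eta$ and $\nu$ are within $g/128$ of $\eta^\pi$ in $\bar w_1$. For either of them, any interval of quantile levels of length at least $g$ therefore contains a level at which the quantile errors at $a$ and $b$ sum to at most $1/64$.

For (ii), both true quantile functions equal $1/2$ on $(f(b),f(a))$. At some level, the quantile functions of $\nu(a)$ and $\nu(b)$ thus both lie in $[31/64,33/64]$. To the left of this level both lie in $[0,33/64]$, and to the right both lie in $[31/64,1]$. Now apply (5).

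For (iii), note that $\gamma^N\ge1-1/128$ when $N\le H/128$. On $(f(a)+g,\,f(b)-g)$, the true quantile function is therefore at least $1-1/256$ at $a$ and at most $1/256$ at $b$. Hence $w_\infty(\hat\eta(a),\hat\eta(b))\ge1-3/128$. The claim follows from (5) and $\gamma\ge1-1/128$. ∎

### 5.2 An Exchange Inequality

We keep the assumptions of Lemma 6. Suppose that some upper states have been given integer *positions* $s(a)$, and some lower states integer positions $t(b)$, in such a way that
$$t(b)\le s(a)\quad\Longrightarrow\quad f(b)\le f(a)-g. \tag{6}$$
Fix an integer $n\ge1$ and put $\kappa=1/(64n^2)$. The *gap* of a pair is $y=t(b)-s(a)$. The pair is *admissible* if $0<y<4n$, and its *score* is then
$$e(a,b)=d(a,b)+\kappa(4n-y)^2 .$$
An admissible pair is *good* if its score exceeds $68/64$. Lemma 6 has three immediate consequences:

- Every score is at most $80/64$.
- A good pair has $y<2n$ and $d>52/64$.
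- A pair with gap $n$ to which Lemma 6(iii) applies has score at least $71/64$.

For each pair, fix a *witness* $(\sigma,i)\in\{-1,1\}\times\{1,\dots,m\}$ such that
$$d(a,b)=\sigma\big(\hat\theta(a,i)-\hat\theta(b,i)\big).$$
Given two pairs $(a,b)$ and $(a',b')$, write $\Delta s=s(a)-s(a')$ and $\Delta t=t(b)-t(b')$. We call $(a,b')$ and $(a',b)$ their *crossed pairs*.

**Lemma 7.** *If two good pairs $(a,b)$ and $(a',b')$ have the same witness, then their crossed pairs are admissible. Moreover, for any polynomial $P(y)=c_2y^2+c_1y+c_0$, the function $e_P=e-P(y)$ satisfies*
$$e_P(a,b')+e_P(a',b)\ge e_P(a,b)+e_P(a',b')+2(\kappa-c_2)\,\Delta s\,\Delta t .$$

**Proof.** Evaluating the common witness on the crossed pairs gives
$$d(a,b')+d(a',b)\ge d(a,b)+d(a',b')>104/64 .$$
Each crossed distance therefore exceeds $40/64$. By (6) and Lemma 6(ii), both crossed gaps are positive. Their sum equals the sum of the original gaps, which is less than $4n$. This proves admissibility.

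Crossing preserves the sum of the two gaps and changes the sum of their squares by $2\Delta s\Delta t$. Together with the inequality for $d$, this proves the second claim. ∎

### 5.3 The Case of Many Statistics

**Proposition 8.** *Let $m\ge H\ge1792$. There is an MDP with at most $56m+5$ states on which every contractive scheme with $m$ statistics has error at least $10^{-7}\sqrt H/m$.*

**Proof.** *The environment.* Set
$$n=\Big\lfloor\sqrt{H/1792}\Big\rfloor,\qquad K=13n^2,\qquad M=\Big\lceil \frac m{n^2}\Big\rceil,\qquad p=\frac1{56m},\qquad g=\frac{np}{16}.$$
Since $n^2\le m$, we have $M(K+1)\le28m$. For $0\le k<M(K+1)$, let $\rho_k=\frac12(1-p)^k$. Bernoulli's inequality gives $\rho_k\ge1/4$.

Let $a_*$ be an upper leaf with front $1$, and $b_*$ a lower leaf with front $1-g$. For each $k$ in the range above, introduce an upper state $a_k$ and a lower state $b_k$, both with position $k$.

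- If $K+1$ divides $k$, they are leaves with fronts $1-\rho_k$ and $1-\rho_k-g$.
- Otherwise, they move to $a_{k-1}$ and $b_{k-1}$ respectively with probability $1-p$, and to $a_*$ and $b_*$ with probability $p$.

The positions thus split into $M$ *segments*, each consisting of $K+1$ consecutive integers. By induction, $f(a_k)=1-\rho_k$ and $f(b_k)=1-\rho_k-g$ for every $k$, so (6) holds. All states are fast, because $N\le K+1\le14n^2\le H/128$.

Assume (4). Since
$$f(b_{k+n})-f(a_k)=\rho_k-\rho_{k+n}-g\ge np/4-g=3g,$$
every pair with gap $n$ has score at least $71/64$. Also, $d(a_*,b_*)\le33/64$ by Lemma 6(ii). If $(a_k,b_l)$ is good and neither state is a leaf, Lemma 6(iv) therefore gives
$$e(a_{k-1},b_{l-1})\ge e(a_k,b_l). \tag{7}$$

*A sequence of good pairs.* Fix a segment and relabel its positions as $0,\dots,K$. On its admissible pairs, define
$$\Psi=e+\frac\kappa2(s+t).$$
Let $z_0$ maximise $\Psi$. Given $z_j$, let $z_{j+1}$ maximise $\Psi$ among the admissible pairs of the segment whose two positions are strictly smaller than the corresponding positions of $z_j$.

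We claim that for $0\le j\le2n^2$, the pair $z_j$ exists, is good, and satisfies
$$\Psi(z_j)\ge\frac{71}{64}+\frac\kappa2(2K-n-2j). \tag{8}$$
For $j=0$, inequality (8) follows by considering the positions $(K-n,K)$. Suppose that (8) holds for some $j\le2n^2$. Since $s+t\le2K$ and $n+2j\le5n^2$, the score of $z_j$ is at least $71/64-5/128$, so $z_j$ is good. Since its score is at most $80/64$, inequality (8) also gives
$$s+t\ge2K-5n^2-18n^2=3n^2 .$$
As $0<t-s<2n$, both positions are positive. Hence (7) applies, so $z_{j+1}$ exists and
$$\Psi(z_{j+1})\ge\Psi(z_j)-\kappa. \tag{9}$$
This proves the claim.

*The witnesses are distinct.* Suppose that $z_j$ and $z_l$ share a witness, where $j<l\le2n^2$. Their crossed pairs are admissible by Lemma 7, and have positions no larger than those of $z_j$. Both were therefore candidates when $z_j$ was chosen. Crossing preserves the sum of all four positions, and $\Delta s,\Delta t\ge l-j$. Lemma 7 and (9) now give
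$$2\Psi(z_j)\ge\Psi(z_j)+\Psi(z_l)+2\kappa(l-j)^2\ge2\Psi(z_j)-\kappa(l-j)+2\kappa(l-j)^2,$$
which is impossible.

Good pairs from different segments cannot share a witness either, since one of their crossed pairs has negative gap. We have found $M(2n^2+1)>2m$ distinct witnesses, a contradiction. So (4) fails. As $n\ge\sqrt H/85$, the error exceeds
$$\frac g{128}=\frac{n}{114688\,m}\ge10^{-7}\,\frac{\sqrt H}{m}. \qquad ∎$$

### 5.4 The Case of Few Statistics

The fronts in Proposition 8 move steadily in one direction, by about $1/m$ per step. They can do so for only $O(m)$ steps, which wastes most of the horizon when $m\ll H$. A front that follows a random walk can instead move for about $m^2$ steps.

The difficulty is that Lemma 6(iv) selects just one successor pair, and the selected path need not resemble a random walk. Appendix A.2 handles this by shifting the fronts at the ends of atypical paths, and by applying Lemma 7 at every time scale.

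**Proposition 9.** *For each $\delta\in(0,1/2)$ there are $H_\delta$ and $c'_\delta>0$ with the following property. If $H\ge H_\delta$ and $m\le H$, there is a finite MDP on which every contractive scheme with $m$ statistics has error at least $c'_\delta\min\{1,H^{1/2-\delta}/m\}$.*

Bounded horizons are covered by a topological argument, given in Appendix A.3.

**Lemma 10.** *For all $m$ and $\gamma$, we have $\mathcal E(m,\gamma)\ge1/(8mH)$.*

**Proof of Theorem 3(b) and (c).** For $H\ge1792$, part (b) is Proposition 8. For smaller $H$ it follows from Lemma 10, since $8\cdot1792^{3/2}<10^7$.

Part (c) follows from (b) when $m\ge H$, from Lemma 10 when $H<H_\delta$, and from Proposition 9 otherwise. ∎

**Remark 11.** The MDPs in Propositions 8 and 9 do not depend on the scheme. These lower bounds therefore hold even when $S$ and $\iota$ are designed for the MDP in question.

## 6. Related Work

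*Quantile fixed points.* The $w_\infty$ contraction argument originates with Dabney et al. (2018). Bellemare et al. (2023) and Rowland et al. (2024) bound the resulting error, and Marthe et al. (2023) treat finite horizons. The closest lower bound is due to Bringas Miranda et al. (2026, Proposition 3). They show that midpoint QDP has worst-case error of order $\min\{1,H/m\}$, relative to the diameter of the return support. That result concerns one projection, and Theorem 3(a) shows that its rate does not extend to all contractive schemes. Cheng et al. (2026) and Cheng and Zhang (2026) study the separate question of sampling error.

*Other statistics.* Achab (2020) proposed Wasserstein-2 projections and associated temporal-difference algorithms, and Achab and Neu (2021) developed the two-atom dynamic programming operator. Our contribution to this scheme is Lemma 4 and the resulting error bound. Section 4.2 combines the variational formula of Rockafellar and Uryasev (2002) with online gradient ascent (Zinkevich, 2003). Rowland et al. (2019) ask which statistics can be propagated exactly. Theorem 3 answers a quantitative counterpart of that question for contractive schemes.

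*Lower-bound techniques.* Counting witnesses through crossed pairs adapts the fooling-set method of communication complexity (Kushilevitz and Nisan, 1997). The quadratic score was suggested by the doubling of variables used for viscosity solutions (Crandall et al., 1992). The conclusion resembles the accuracy barriers for monotone difference schemes (Godunov, 1959; Tang and Teng, 1995), although we assume neither a grid nor monotonicity.

## 7. Conclusion

The horizon factor in the fixed-point error of QTD can be reduced from $H$ to $\sqrt H$ by changing the projection. No contractive choice of statistics and imputation gives a smaller exponent. Any further improvement must drop an ingredient of Definition 1: the Lipschitz condition, the use of the same maps at every state, the restriction to the return range, or the use of the bootstrapped distribution as the final prediction.

Two questions remain open. For $m<H$, our bounds differ by a factor of order at most $H^\delta$, for any fixed $\delta>0$, and we do not know whether this factor can be removed. The MDP in Proposition 9 is also exponentially large, and it would be useful to know whether one of polynomial size suffices.

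## Appendix A. Proofs

### A.1 Proof of Proposition 5

Fix $x$ and $i$, and condition on the history before epoch $n$. Let $\nu=(\mathcal T^\pi\iota\theta_n)(x)$. The sampled functions $\phi_1,\dots,\phi_n$ are independent, concave and bounded by $1$ in absolute value on $[0,1]$. Their mean is $\bar\phi(q)=\frac imq-\mathbb E_{Z\sim\nu}(q-Z)_+$. By the formula of Rockafellar and Uryasev (2002),
$$\max_{q\in[0,1]}\bar\phi(q)=\int_0^{i/m}F_\nu^{-1}(\tau)\,\mathrm d\tau .$$
Let $q^*$ be a maximiser, and let $q_k$ be the auxiliary value before the $k$th transition. The update follows a supergradient of $\phi_k$ of magnitude at most $1$, so
$$(q_{k+1}-q^*)^2\le(q_k-q^*)^2-\frac2{\sqrt n}\big(\phi_k(q^*)-\phi_k(q_k)\big)+\frac1n .$$
Summing over $k$ gives the first of the inequalities below, and optimality of $q^*$ gives the second:
$$\frac1n\sum_k\phi_k(q^*)-\frac1{\sqrt n}\ \le\ A_i\ \le\ \bar\phi(q^*)+\frac1n\sum_k\big(\phi_k(q_k)-\bar\phi(q_k)\big).$$
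The Azuma–Hoeffding inequality and the Borel–Cantelli lemma now show that $A_i-\bar\phi(q^*)\to0$ almost surely as $n\to\infty$. Hence $\|\theta_{n+1}-S\mathcal T^\pi\iota\theta_n\|_\infty\to0$. It follows that $\|\theta_{n+1}-\hat\theta\|_\infty\le\gamma\|\theta_n-\hat\theta\|_\infty+o(1)$, which implies convergence. ∎

### A.2 Proof of Proposition 9

Fix a perfect square $B$ with $B^{\delta/2}\ge4020$. Let $T=B^r$ be the largest power of $B$ not exceeding $H^{1-\delta}$, and take $H_\delta$ large enough that $r\ge4$. Set
$$n=\frac{\sqrt T}{B^2},\qquad D=5\sqrt T,\qquad M=\Big\lfloor\frac{4m}{T^{(1-\delta)/2}}\Big\rfloor+1,\qquad g=\frac1{200MB^2}.$$
Both $n$ and $D$ are integers, and $2n\le D$.

**Typical walks.** For $0\le l\le r$, partition the times $0,\dots,T-1$ into consecutive *level-$l$ blocks* of length $B^l$. For $l\ge1$, each level-$l$ block has $B$ *sub-blocks* of level $l-1$. Put $J_l=B^{(l-1)/2}$.

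Let $(s_k)$ be a simple symmetric random walk. Let $\chi_l(k)$ count the sub-blocks of the level-$l$ block of $k$ that contain a time $k'$ with $|s_{k'}-s_k|\le3J_l$. We first bound its expectation.

Consider a sub-block separated from that of $k$ by $q\ge1$ whole sub-blocks, and let $k''$ be its time nearest to $k$. Then $|k''-k|\ge qJ_l^2$, so $s_{k''}-s_k$ takes each value with probability at most $1/(J_l\sqrt q)$. Let $Y$ be the largest displacement from $s_{k''}$ within the sub-block. It is independent of $s_{k''}-s_k$, and Doob's $L^2$ inequality gives $\mathbb EY\le2J_l$. The sub-block is therefore counted with probability at most
$$\mathbb P\big(|s_{k''}-s_k|\le3J_l+Y\big)\le\frac{6J_l+2\,\mathbb EY+1}{J_l\sqrt q}\le\frac{11}{\sqrt q}.$$
Consequently $\mathbb E\chi_l(k)\le3+2\sum_{q=1}^B11/\sqrt q\le47\sqrt B$.

Call a walk of length $T$ *typical* if
$$\max_{k\le T}|s_k-s_0|<D\qquad\text{and}\qquad\sum_{k=0}^{T-1}\sum_{l=1}^r\chi_l(k)\le1000\,rT\sqrt B. \tag{10}$$
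By the inequalities of Kolmogorov and Markov, a walk is atypical with probability at most $1/25+47/1000<1/10$.

**The environment.** Let $h(u)=5gu/n$. Besides the absorbing states, the MDP has $M$ components, with centres $o=5D,10D,\dots,5MD$.

The lower states of a component are $b_t$ for integers $t$ with $|t-o|\le2D$, and $b_t$ has position $t$. The two end states are leaves with front $h(t)$. Every other $b_t$ moves to $b_{t-1}$ or $b_{t+1}$ with equal probability. As $h$ is linear, $f(b_t)=h(t)$ for all $t$.

The upper states are the histories of a walk started at $o$ and stopped at time $T$, or earlier if it reaches distance $D$ from $o$. The position $s(a)$ is the last point of the history $a$. An unstopped history moves to either one-step extension with equal probability. A stopped history is a leaf, with
$$f(a)=\begin{cases}g+h(s(a))&\text{if $a$ is a typical walk of length $T$,}\\ g+h(s(a)+2n)&\text{otherwise.}\end{cases}$$
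All these fronts lie between $0$ and $g(1+175MB^2)\le1$.

Optional stopping gives $f(a)\ge g+h(s(a))$ for every upper state, so (6) holds. For the history $a_o$ of length zero, it also gives
$$f(a_o)\le g+h(o)+\tfrac1{10}h(2n)=f(b_{o+n})-3g. \tag{11}$$

An upper state is absorbed within $T+1$ steps. From any lower state, the expected time to reach a leaf is at most $(2D)^2=100T$. Markov's inequality and the Markov property then give $\mathbb P(N>200Tj+1)\le2^{-j}$ for integers $j\ge1$. Since $T\le H^{1-\delta}$ and $1/g\le1000B^2H$, all states are fast once $H_\delta$ is large enough.

Assume (4), and fix a component. The *time* of a pair is the length of its upper history. We have the following three facts.

1. The pair $(a_o,b_{o+n})$ has score at least $71/64$, by (11).
2. An atypical upper leaf belongs to no good pair, because Lemma 6(ii) applies to it whenever the gap is less than $2n$.
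3. A good pair at a time less than $T$ has a successor pair with the same gap and no smaller score.

For the third fact, the upper state is not a leaf by the second fact. The lower state is not a leaf because $|s-o|<D$ and $0<y<2n\le D$. Couple the two walks to move in the same direction and apply Lemma 6(iv). We call the passage to such a successor a *descent step*.

**Selecting a path.** We define a recursive procedure. Its inputs are:

- a block $I$, of level $l$;
- a polynomial $P$ that is a sum of at most $r-l$ terms of the form $\frac\kappa{2r}(y-y_0)^2$;
- an admissible pair $z$ at time $\min I$, with $e_P(z)\ge71/64$.

It returns an admissible pair $z^+$ at time $\max I+1$, whose upper history extends that of $z$. It *marks* at most one pair at each time in $I$, and every marked upper history is an initial part of that of $z^+$. It also assigns a number $u_{I'}$ to each block $I'\subseteq I$.

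If $l=0$, mark $z$, obtain $z^+$ by one descent step, and set $u_I=0$.

If $l\ge1$, put
$$P'(y)=P(y)+\frac\kappa{2r}\big(y-y(z)\big)^2 .$$
Starting from $z$, run the procedure with $P'$ on the sub-blocks of $I$ in order, using each output as the next input. Say that $I$ has a *collision* if two of the pairs now marked in $I$ have the same witness and satisfy $\Delta s\Delta t\ge J_l^2$.

- If there is no collision, let $z^+$ be the output of the last sub-block.
- If there is a collision, choose one. Erase all marks in $I$, and reset $u_{I'}=0$ for all $I'\subsetneq I$. Take the crossed pair with the larger value of $e_{P'}$, and apply descent steps to it until time $\max I+1$. This gives $z^+$.

In either case, set $u_I=y(z^+)-y(z)$.

We claim that the procedure is well defined, that every marked pair has $e_P\ge e_P(z)$, and that
$$e_P(z^+)-e_P(z)\ge\frac\kappa{2B}\,\#\{\text{unmarked times in }I\}+\frac\kappa{2r}\sum_{I'\subseteq I}u_{I'}^2. \tag{12}$$

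For $l=0$, the pair $z$ is good because $P\ge0$, and the claim follows from the third fact. For $l\ge1$, we use induction together with
$$e_{P'}(z)=e_P(z),\qquad e_{P'}\le e_P\le e,\qquad e_P(z^+)=e_{P'}(z^+)+\frac\kappa{2r}u_I^2 .$$
By the induction hypothesis, $e_{P'}$ does not decrease across a sub-block, so all the recursive calls have valid inputs. Every pair they leave marked has $e_{P'}\ge e_{P'}(z)$, and in particular is good. If there is no collision, summing (12) over the sub-blocks proves the claim.

If there is a collision, apply Lemma 7 with $P'$, whose leading coefficient is at most $\kappa/2$. The chosen crossed pair is admissible and satisfies
$$e_{P'}\ge e_{P'}(z)+\frac\kappa2J_l^2=e_{P'}(z)+\frac\kappa{2B}|I| .$$
It is therefore good, so the descent steps are available, and they preserve this inequality. This completes the induction.

Now run the procedure on the level-$r$ block, with $P=0$ and $z=(a_o,b_{o+n})$. Its output is good, so the final upper history $(s_k)$ is typical. The left-hand side of (12) is at most $9/64$. Writing $\mathcal K$ for the set of times still marked at the end, we obtain
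$$T-|\mathcal K|\le18Bn^2\le\frac T2,\qquad\sum_Iu_I^2\le18rn^2=\frac{18rT}{B^4}. \tag{13}$$

**Controlling the gaps.** Let $k\in\mathcal K$. No block containing $k$ had a collision. Let $y_k$ be the gap of the pair marked at time $k$, and let $y_{k,l}$ be the gap of the input to the level-$l$ block of $k$.

We have $y_{k,0}=y_k$. The difference $y_{k,j}-y_{k,j+1}$ is the sum of $u_I$ over those sub-blocks of the level-$(j+1)$ block of $k$ that end before $k$. Let $U_j^2$ be the sum of $u_I^2$ over all $T/B^j$ blocks of level $j$. Telescoping and applying the Cauchy–Schwarz inequality gives
$$\sum_{k\in\mathcal K}|y_k-y_{k,l}|\le\sum_{j<l}B^{j+1}\sum_{I\text{ of level }j}|u_I|\le B\sqrt T\sum_{j<l}B^{j/2}U_j .$$
Call $k$ *displaced at level $l$* if $|y_k-y_{k,l}|>J_l$. Divide the last inequality by $J_l$ and sum over $l=1,\dots,r$. Since $B\ge4$, the number of $(k,l)$ with $k$ displaced at level $l$ is at most
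$$2B\sqrt T\sum_{j<r}U_j\le2B\sqrt{T}\sqrt{r\cdot\frac{18rT}{B^4}}\le\frac{9rT}B, \tag{14}$$
where we used (13).

**Counting witnesses.** Colour each $k\in\mathcal K$ by the witness of its marked pair, together with the set of levels at which it is displaced. Let $\beta_l(k)$ count the sub-blocks of the level-$l$ block of $k$ that contain a marked time with the colour of $k$.

Suppose that $k$ is not displaced at level $l$, and that $k'$ has the same colour and lies in the same level-$l$ block. Their marked pairs satisfy $|\Delta t-\Delta s|=|y_k-y_{k'}|\le2J_l$. They also satisfy $\Delta s\Delta t<J_l^2$, because the block had no collision. These inequalities force $|\Delta s|<3J_l$, and so $\beta_l(k)\le\chi_l(k)$.

In all other cases, $\beta_l(k)\le B$. By (10), (13) and (14), the average of $\beta_l(k)$ over $k\in\mathcal K$ and $1\le l\le r$ is therefore at most
$$2\big(1000\sqrt B+9\big)\le2010\sqrt B .$$

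Fix a colour that occurs. Descend from the level-$r$ block by repeatedly choosing uniformly among the sub-blocks that contain this colour. We reach a time $k$ of that colour with probability $\prod_l\beta_l(k)^{-1}$, and these probabilities sum to one. Hence
$$\#\text{colours}=\sum_{k\in\mathcal K}\prod_{l=1}^r\beta_l(k)^{-1}\ge\frac T2\big(2010\sqrt B\big)^{-r},$$
by the arithmetic–geometric mean inequality and the convexity of $x\mapsto x^{-r}$. Each witness accounts for at most $2^r$ colours. The number of distinct witnesses among the good pairs of this component is thus at least
$$\frac12\Big(\frac{\sqrt B}{4020}\Big)^r\ge\frac12T^{(1-\delta)/2}.$$

Good pairs from different components cannot share a witness, since one crossed pair would have negative gap. There are therefore at least $\frac M2T^{(1-\delta)/2}>2m$ witnesses, a contradiction.

So (4) fails, and the error exceeds $g/128=1/(25600MB^2)$. Finally,
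$$M\le5\max\{1,\ m/T^{(1-\delta)/2}\},\qquad T^{(1-\delta)/2}\ge H^{1/2-\delta}/\sqrt B .$$
This proves the proposition with $c'_\delta=1/(128000\,B^{5/2})$. ∎

### A.3 Proof of Lemma 10

Fix a contractive scheme. For $\xi$ on the unit sphere of $\mathbb R^{m+1}$, let $p_\xi$ be the polynomial of degree at most $m$ with coefficient vector $\xi$. At least $m$ of the numbers $|p_\xi(1)|,\dots,|p_\xi(2m)|$ are positive. By compactness, the $m$th largest is bounded below by some $\varepsilon>0$, uniformly in $\xi$.

Put $v_j(\xi)=\operatorname{clip}_{[-1,1]}(p_\xi(j)/\varepsilon)$. These functions are continuous and odd, and $\sum_j|v_j(\xi)|\ge m$. Let $\mu_\xi$ put mass $1/(2m)$ on each term of the non-decreasing sequence
$$\frac{2j-1+v_j(\xi)}{4mH},\qquad j=1,\dots,2m .$$
Then $\mu_\xi$ is supported on $[0,1-\gamma]$, and $w_1(\mu_\xi,\mu_{-\xi})\ge1/(4mH)$.

Consider a state $x$ that pays a reward with law $\mu_\xi$ and then enters an absorbing state with zero reward. Its true return distribution is $\mu_\xi$. The fixed point at the absorbing state does not depend on $\xi$, so $\hat\theta(x)\in\mathbb R^m$ is continuous in $\xi$. By the Borsuk–Ulam theorem, it takes the same value at some $\xi$ and $-\xi$. The scheme makes the same prediction at $x$ in these two MDPs, so its error in one of them is at least $1/(8mH)$. ∎
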